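# The Exact Failure Exponent of RRT\* at Small Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solovey, Janson, Schmerling, Frazzoli and Pavone proved that RRT\* with connection radius $\gamma(\log n/n)^{1/(d+1)}$, for large enough $\gamma$, returns a $(1+\varepsilon)$-optimal path with probability tending to one. We determine the rate of this convergence. Let $r(n)\to0$ be any nonincreasing radius with $n\,r(n)^{d+1}\to\infty$. On every robustly feasible problem, the probability of failure after $n$ iterations is at most
$$\exp\Big(-(1+o(1))\,\frac{\zeta_d}{|\mathcal F|}\sum_{k\le n}r(k)^d\Big),$$
where $\zeta_d$ and $|\mathcal F|$ are the volumes of the unit ball and of the free space. The bound is exact, including its constant, for all small $\varepsilon$, provided that the free space has connected interior and null boundary and that some first step from the start is suboptimal. The bottleneck lies at the start and the target. Two more collision checks per iteration raise the order of the exponent to at least $n\,r(n)$.

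## I. Introduction

An asymptotically-optimal motion planner is always stopped after finitely many samples. Its user therefore needs to know how likely the path returned at that moment is to be far from optimal. We study this probability for RRT\*, which was introduced by Karaman and Frazzoli [1].

Solovey et al. [2] found a gap in the original analysis of RRT\* and proved optimality for the radius
$$r(n)=\gamma\Big(\frac{\log n}{n}\Big)^{1/(d+1)},\tag{1}$$
with $\gamma$ above a problem-dependent threshold. Lukyanenko and Soudbakhsh [3] carried this argument over to non-Euclidean spaces. Both results state that the failure probability vanishes, and the underlying argument gives at best polynomial decay. Quantitative guarantees are available for roadmap and batch planners [4]–[6], and RRT is known to miss a feasible path with exponentially small probability [7]. We know of no published result that identifies the rate for RRT\*.

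*Contribution.* We find the first-order asymptotics of the logarithm of the failure probability (Theorem 1). For the radius (1), with any $\gamma>0$, this probability is
$$\exp\Big(-(1+o(1))\,\frac{(d+1)\zeta_d\gamma^d}{|\mathcal F|}\;n^{\frac1{d+1}}(\log n)^{\frac d{d+1}}\Big).\tag{2}$$
The upper bound needs only robust feasibility, as in [2]. The lower bound needs a regular free space and a tolerance $\varepsilon$ that one bad first step can exceed. In that range the exponent depends neither on $\varepsilon$ nor on the length of the optimal path, and the obstacles enter only through their volume. If near-optimal paths have polynomial clearance, (2) persists for tolerances that vanish more slowly than $(\log n)^{-2/(d-1)}$ (Corollary 1).

The proof also suggests a remedy. If the start and the target alone are given a fixed connection radius, the power $n^{1/(d+1)}$ in (2) improves to $n^{d/(d+1)}$ (Theorem 2).

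Section II fixes the setting, and Section III explains the limits of the existing analysis. Section IV states and proves the main theorem. Section V treats the modified algorithm, and Section VI concludes.

## II. Preliminaries

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal B_r(x)$ for the closed ball of radius $r$ about $x$, and $\mathcal B_r(\Gamma)$ for the union of these balls over a set or curve $\Gamma$. Lebesgue measure is $|\cdot|$, and $\zeta_d$ is the volume of the unit ball of $\mathbb R^d$.

### A. Motion planning

A problem consists of a closed free space $\mathcal F\subseteq[0,1]^d$ and distinct points $s,t\in\mathcal F$. The cost $c(\sigma)$ of a path is its length. As in [2], a path from $s$ to $t$ is *robust* if it has some *clearance* $\delta>0$, meaning that $\mathcal B_\delta(\sigma)\subseteq\mathcal F$. The problem is *robustly feasible* if such a path exists, and $c^*$ is the infimum of the costs of robust paths.

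In a path of length $L$ and clearance $\delta$ one can inscribe a polygonal path with at most $2L/\delta+1$ segments, length at most $L$ and clearance $\delta/2$. So it suffices to consider polygonal paths.

The next definition is needed only for lower bounds. In it, $\eta>0$ is the steering parameter of the algorithm.

**Definition 1.** The free space is *regular* if its interior is connected and its boundary has measure zero. Let $g(x)$ be the length of a shortest path in $\mathcal F$ from $x$ to $t$, and put
$$\kappa_0=\min\{\eta,\operatorname{dist}(s,\mathbb R^d\setminus\mathcal F)\},\qquad c^\dagger=\sup_{\|x-s\|<\kappa_0}\big(\|x-s\|+g(x)\big).$$

Thus $c^\dagger$ is the best cost that remains attainable after the worst short first step. For convex $\mathcal F$ it equals $c^*+2\kappa_0$. More generally, $c^\dagger>c^*$ whenever no collision-free solution is shorter than $c^*$ and the optimal paths cover a null set (the latter is Assumption 27 of [1]). Otherwise every point near $s$ would lie on an optimal path.

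### B. Algorithms

RRT\* grows a tree with root $s$ and vertex set $V$. The length of the current tree path from $s$ to $v$ is $\mathrm{cost}(v)$. An iteration has three steps [2, Algorithm 2].

1. Draw $x_{\rm rand}$ uniformly from $\mathcal F$ and find its nearest vertex $x_{\rm near}$. Obtain $x_{\rm new}$ by moving from $x_{\rm near}$ toward $x_{\rm rand}$ until it is reached or a distance $\eta$ is covered. If $[x_{\rm near},x_{\rm new}]\not\subseteq\mathcal F$, end the iteration.
2. Let $X_{\rm near}$ consist of the vertices within $\min\{r(|V|),\eta\}$ of $x_{\rm new}$. Add $x_{\rm new}$ to the tree, choosing the collision-free parent in $X_{\rm near}\cup\{x_{\rm near}\}$ that minimizes its cost.
3. Make $x_{\rm new}$ the parent of each $v\in X_{\rm near}$ for which the edge is collision free and lowers $\mathrm{cost}(v)$.

The pseudocode in [2] does not specify how $t$ enters the tree. We attach it to the first $x_{\rm new}$ that has a collision-free segment to $t$ of length at most $\eta$. From then on $t$ is an ordinary vertex, except that we do not count it in $|V|$.

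Let $\sigma_n$ be the tree path to $t$ after $n$ iterations, with infinite cost if there is none. The *failure probability* is
$$P_n(\varepsilon)=\Pr[c(\sigma_n)>(1+\varepsilon)c^*].$$

For $0\le\kappa\le\eta$, the *$\kappa$-anchored* algorithm also places each of the vertices $s,t$ in $X_{\rm near}$ when it is within $\kappa$ of $x_{\rm new}$. The case $\kappa=0$ is RRT\* itself.

**Definition 2.** A radius $r$ is *admissible* if it is positive and nonincreasing, $r(n)\to0$, and $n\,r(n)^{d+1}\to\infty$. We write $r_n=\min\{r(n),\eta\}$.

The radius (1), held constant for $n\le3$, is admissible for every $\gamma>0$.

Costs never increase during a run. We will also use the following facts, which hold for every $\kappa$.

**Claim 1.** *Consider iteration $j$, and write $x=x_{\rm rand}$.*

*(a) If $x$ is within $\varrho\le\eta$ of a vertex $y$ and $\mathcal B_\varrho(x)\subseteq\mathcal F$, then $x$ is added to the tree.*

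*(b) If moreover $\varrho\le r_j$, then $x$ receives cost at most $\mathrm{cost}(y)+\|x-y\|$. If also $\|x-t\|\le\varrho$, the iteration ends with $\mathrm{cost}(t)\le\mathrm{cost}(x)+\|x-t\|$.*

*(c) The vertex $x_{\rm near}$ is a nearest vertex to $x_{\rm new}$. Hence $x_{\rm new}=x$ whenever $x_{\rm new}$ is at distance less than $\eta$ from an existing vertex.*

*Proof.* In (a), $x_{\rm near}$ lies in the free ball $\mathcal B_\varrho(x)$, so there is neither steering nor collision. For (b), note that $|V|\le j$, so the radius in use is at least $r_j$. Steps 2 and 3 and the rule for attaching $t$ give the two inequalities. For (c), a vertex closer to $x_{\rm new}$ than $x_{\rm near}$ would also be closer to $x$, and a steered point is at distance exactly $\eta$ from $x_{\rm near}$. ∎

## III. Previous analysis

### A. Review of the argument

The proof in [2] places $\Theta(1/r_n)$ balls of radius $\Theta(r_n)$ along a near-optimal path. Each ball is assigned its own interval of $\Theta(nr_n)$ iterations and must receive a sample during that interval. This produces a chain of vertices in the right order, whose length bounds $c(\sigma_n)$.

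### B. Two losses

Already the first ball is missed during its interval with probability $\exp(-\Theta(nr_n^{d+1}))$. For the radius (1) this is $n^{-\Theta(1)}$, so no sharper estimate of the same event can give more than polynomial decay. This loss can be avoided by waiting for each ball as long as necessary, as Kleinbort et al. [7] do for RRT.

The second loss comes from using a single chain. To keep that chain nearly straight, one can accept only a small fraction of the connection ball, and the fraction vanishes with $\varepsilon$. To reach the true exponent, the set of useful samples must have almost the volume of an entire connection ball in every iteration, wherever the earlier samples have fallen.

## IV. The exact exponent

Define
$$\Lambda_n=\frac{\zeta_d}{|\mathcal F|}\sum_{k=1}^n r_k^d .$$

**Theorem 1.** *Let $(\mathcal F,s,t)$ be robustly feasible, and run RRT\* with any $\eta>0$ and any admissible radius.*

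*(i) For every $\varepsilon>0$, we have $P_n(\varepsilon)\le\exp(-(1-o(1))\Lambda_n)$.*

*(ii) If in addition $\mathcal F$ is regular and $(1+\varepsilon)c^*<c^\dagger$, then*
$$\lim_{n\to\infty}\frac{-\log P_n(\varepsilon)}{\Lambda_n}=1 .$$

Evaluating $\Lambda_n$ for the radius (1) gives (2). For that radius the tolerance may also shrink with $n$. Say that a problem has *polynomial clearance* if, for some $q>0$ and all small $\varepsilon$, it has a solution of cost at most $(1+\varepsilon)c^*$ and clearance $\varepsilon^q$.

**Corollary 1.** *Suppose that the problem has polynomial clearance and that the radius is (1), with any $\gamma>0$. Let $\varepsilon_n\to0$ satisfy $\varepsilon_n(\log n)^{2/(d-1)}\to\infty$. Then $P_n(\varepsilon_n)$ is at most (2). Equality holds if $\mathcal F$ is regular and $c^\dagger>c^*$.*

We first outline the proof. For the upper bound we watch the algorithm and, before each iteration, designate a set of useful sample positions. Every such set has nearly the volume of a connection ball, and $O(1/r_n)=o(\Lambda_n)$ useful samples force a good solution.

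There are two kinds of designated sets. Over distances of order $r_n$ we let low-cost vertices spread in any direction, and the Brunn–Minkowski inequality supplies the volume (Lemmas 2 and 3). Over long distances we advance many straight chains side by side (Lemma 4). For the lower bound we make the first step a bad one and keep all later vertices from connecting to $s$ (Lemma 5).

The picture has precedents. Isolated points are the main obstruction to connectivity of random geometric graphs [8]. In first-passage percolation, disjoint parallel paths are a classical tool for tail bounds [9], and upper tails can be governed by the neighborhoods of the two endpoints [10]. We use no results from these works.

### A. Proof of Theorem 1: upper bound

A *procedure* observes iterations $m+1,\dots,n$. Until it stops, it selects before each iteration $j$ a Borel set $W_j\subseteq\mathcal F$ that depends only on the past. We call $W_j$ the *window*, and we call a sample that falls in its window a *hit*. A procedure has no effect on the algorithm.

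**Lemma 1.** *Suppose that $|W_j|\ge p_j|\mathcal F|$ for deterministic numbers $p_j$, and that the procedure never receives more than $N$ hits. For every $\xi\in(0,1)$, the probability that it has not stopped after iteration $n$ is at most*
$$\xi^{-N}\exp\Big(-(1-\xi)\sum_{m<j\le n}p_j\Big).$$

*Proof.* Let $H_j$ count the hits up to iteration $j$. Put $Z_j=\xi^{H_j}$ if the procedure is still running after that iteration, and $Z_j=0$ otherwise. Given the past, the expectation of $Z_j$ is at most $(1-(1-\xi)p_j)Z_{j-1}$. Hence $\mathbb E Z_n\le\exp(-(1-\xi)\sum_j p_j)$. On the event in question, $Z_n\ge\xi^N$. ∎

The next lemma shows that a set of points which has not yet come close to $z$ always has a large frontier near $z$.

**Lemma 2.** *Let $0<\xi\le1/8$, $A>1$ and $R=A+4^d+1$. Let $Y$ be a finite set with $\varrho<\operatorname{dist}(z,Y)\le A\varrho$. Then*
$$W=\{x\in\mathcal B_{R\varrho}(z):\ \xi\varrho<\operatorname{dist}(x,Y)\le\varrho\}$$
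*has volume at least $(1-2\xi)^d\zeta_d\varrho^d$.*

*Proof.* Rescale so that $\varrho=1$. The function $f=\operatorname{dist}(\cdot,Y)$ is 1-Lipschitz. Consider the spheres about $z$ with radii $A+1,\dots,A+4^d$. If each contains a point where $f=1/2$, then the balls of radius $1/4$ about these points are disjoint and lie in $W$. Their total volume is $\zeta_d$, and we are done.

Otherwise, since spheres are connected, one of them satisfies either $f<1/2$ throughout or $f>1/2$ throughout. Call this sphere $\Sigma$, and let $D$ be the closed ball it bounds. In each case we find a nonempty compact set $U$ with
$$\mathcal B_{1-2\xi}(U)\setminus U\subseteq W.\tag{3}$$
This suffices, because the Brunn–Minkowski inequality gives $|\mathcal B_h(U)|\ge|U|+\zeta_dh^d$.

*Case 1: $f<1/2$ on $\Sigma$.* Take $U=\{u\in D:f(u)\ge1\}$, which contains $z$. Let $x\notin U$ be within $1-2\xi$ of some $u\in U$. Then $f(x)\ge2\xi$. If $x\in D$, then $f(x)<1$ by the definition of $U$. If $x\notin D$, the segment $[u,x]$ meets $\Sigma$ at a point $p$, and $\|u-p\|\ge f(u)-f(p)>1/2$. So $\|x-p\|<1/2$, and again $f(x)<1$.

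*Case 2: $f>1/2$ on $\Sigma$.* The set $Y'=Y\cap D$ is nonempty. Its distance from $Y\setminus Y'$ exceeds $1$, since a segment between the two sets crosses $\Sigma$. Take $U=\mathcal B_\xi(Y')$. A point $x$ on the left side of (3) has distance in $(\xi,1-\xi]$ from $Y'$, and therefore distance more than $\xi$ from $Y\setminus Y'$.

In both cases $\xi<f(x)\le1$, and $x$ is within distance $1$ of $D$. This proves (3). ∎

Let $y$ be a vertex and $z$ a point with $\varrho<\|y-z\|\le A\varrho$. To *flood from $y$ to $z$*, start with $Y=\{y\}$, use the set $W$ of Lemma 2 as the window, and add each hit to $Y$. The flood ends at the first hit within $\varrho$ of $z$.

**Lemma 3.** *Suppose that $\mathcal B_{(R+1)\varrho}(z)\subseteq\mathcal F$ and that $\varrho\le r_j$ throughout the flood. Put $Q=(1+2R/\xi)^d$. The flood receives at most $Q$ hits, and each becomes a vertex of cost at most $\mathrm{cost}(y)+Q\varrho$, where $\mathrm{cost}(y)$ is taken at the start of the flood.*

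*Proof.* The points of $Y$ lie in $\mathcal B_{R\varrho}(z)$ and are more than $\xi\varrho$ apart. Comparing volumes shows that there are at most $Q$ of them. Each hit is within $\varrho$ of an earlier point of $Y$, so Claim 1 applies inductively. ∎

We now prove a bound for finite $n$. Given $\nu,\xi\in(0,1/8]$, set
$$\theta=\sqrt{\nu/8},\qquad K=\Big\lceil\frac{4\zeta_d}{\zeta_{d-1}\theta^{d-1}}\Big\rceil,\qquad A=4K+4,$$
and define $R$ and $Q$ as above. Note that $Q\ge2A+R+1$.

**Lemma 4.** *Let $\sigma$ be a polygonal solution with $M$ segments, length $L$ and clearance $\delta$. For $1\le m<n$ define*
$$T=r_m\Big(M+\frac1\xi\Big),\qquad J=M+2+\frac1\xi\log\frac{r_m}{r_n},\qquad N=2KQJ+\frac{3K(L+\delta)}{r_n}.$$
*If $QT\le\delta$, then*
$$\Pr[c(\sigma_n)>(1+\nu)L+3QT]\le\xi^{-N}\exp\big(-(1-2\xi)^{2d+1}(\Lambda_n-\Lambda_m)\big).$$

*Proof.* For $j>m$, let the *working radius* be the largest number of the form $r_m(1-\xi)^i$, with $i$ a nonnegative integer, that does not exceed $r_j$. It is at least $(1-\xi)r_j$.

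Let $s=w_0,\dots,w_M=t$ be the corners of $\sigma$. The procedure maintains a vertex $y$, called the *leader*, and a waypoint $w$. Initially $y=s$ and $w=w_1$. It runs in stages, each with a single working radius $\varrho$. At the start of a stage, write $w=y+De$ with $D\ge0$ and $\|e\|=1$, and choose a unit vector $e'\perp e$.

1. *Spread.* For $b=1,\dots,K$ in turn, flood from $y$ to $y+4b\varrho e'$. Call the final hit $y_b$.
2. *Race.* Lane $b$ is the cylinder of radius $\theta\varrho$ about the line $y_b+\mathbb Re$. It holds one *runner* $x_b$, initially $y_b$, whose *advance* is $\lambda_b=\langle x_b-y_b,e\rangle$. The window consists, for every $b$, of the part of lane $b$ that lies between $\varrho/2$ and $3\varrho/4$ ahead of $x_b$ in direction $e$. A hit replaces the runner of its lane. The first runner with advance at least $D$ wins, and the race ends.
3. *Finish.* If $w\ne t$, pass to the next waypoint. If $w=t$, flood from the winner to $t$ and then stop the procedure.

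A stage is cut short if the working radius changes or iteration $n$ ends. The *progress* $\lambda$ of a stage, complete or not, is the largest advance of a runner, and that runner becomes the leader. If the race has not begun, then $\lambda=0$ and the leader is unchanged.

At most $M$ stages are completed, and at most one is cut short for each working radius. So there are at most $J$ stages, and their working radii sum to at most $T$.

*Positions.* A runner is within $(4K+2)\varrho$ of $y+\lambda_be$, and $0\le\lambda_b<D+\varrho$. Hence runners, and likewise the points of the race windows, are within $A\varrho$ of $[y,w]$. The new leader $y'$ satisfies
$$\|y'-w\|\le D-\lambda+A\varrho.\tag{4}$$
In particular the winner is within $A\varrho$ of $w$. Its $e'$-coordinate differs from that of $w$ by more than $2\varrho$. So the last flood, like those of step 1, starts at a permitted distance from its destination.

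The distance from the leader to the current segment of $\sigma$ grows by at most $A\varrho$ per stage. This is because the distance to a segment is a convex function that vanishes at $w$, and because $w$ also belongs to the next segment. Leaders therefore stay within $AT$ of the current segment.

It follows that the balls required by Lemma 3, and the $\varrho$-neighborhoods of the race windows, lie within $(2A+R+1)T\le\delta$ of $\sigma$. They are thus contained in $\mathcal F$.

*Total progress.* Consider $\|y-w\|$ plus the length of $\sigma$ beyond $w$. This quantity is nonnegative, starts at $L$, and does not increase when the waypoint changes. By (4), the sum over all stages satisfies
$$\sum\lambda\le L+AT\le L+\delta.\tag{5}$$

*Cost.* If a runner advances by $h\in[\varrho/2,3\varrho/4]$ in one step, it moves sideways by at most $2\theta\varrho\le4\theta h$. The step has length at most
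$$h\sqrt{1+16\theta^2}\le(1+\nu)h<\varrho.$$
By Claim 1 and Lemma 3, a stage increases the cost of the leader by at most $Q\varrho+(1+\nu)\lambda$. The last flood and the connection to $t$ add at most $(Q+1)\varrho$. So once the procedure stops,
$$\mathrm{cost}(t)\le QT+(1+\nu)(L+AT)+(Q+1)T\le(1+\nu)L+3QT.$$

*Hits.* A stage receives at most $(K+1)Q$ hits in floods and at most $2K\lambda/\varrho$ hits in the race. By (5) and $\varrho\ge(1-\xi)r_n$, the total is at most $N$.

*Volumes.* The axes of different lanes are at least $2\varrho$ apart, so the lanes are disjoint. A race window therefore has volume $K\zeta_{d-1}\theta^{d-1}\varrho^d/4\ge\zeta_d\varrho^d$. Together with Lemma 2, this gives $|W_j|\ge(1-2\xi)^{2d}\zeta_dr_j^d$ for every window. Lemma 1 completes the proof. ∎

*Proof of Theorem 1(i).* We may assume $\varepsilon\le1$. Choose a robust polygonal path with $L\le(1+\varepsilon/4)c^*$, put $\nu=\varepsilon/8$, and fix $\xi$. Since $r_m\to0$, we can fix $m$ so that $3QT\le\min\{\delta,\varepsilon c^*/4\}$. Then $(1+\nu)L+3QT\le(1+\varepsilon)c^*$.

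By admissibility, $N=O(1/r_n)=o(nr_n^d)$, whereas $\Lambda_n\ge\zeta_dnr_n^d/|\mathcal F|\to\infty$. Lemma 4 gives
$$\liminf_{n\to\infty}\frac{-\log P_n(\varepsilon)}{\Lambda_n}\ge(1-2\xi)^{2d+1}.$$
Now let $\xi\to0$. ∎

### B. Proof of Theorem 1: lower bound

We prove the lower bound for the anchored algorithm, so that it can be reused in Section V. Its case $\kappa=0$, together with part (i), gives Theorem 1(ii).

**Lemma 5.** *Assume the hypotheses of Theorem 1(ii), and let $0\le\kappa<\min\{\kappa_0,\|s-t\|/2\}$. Put $v_k=\zeta_d((\kappa+r_k)^d-\kappa^d)$. The $\kappa$-anchored algorithm satisfies*
$$P_n(\varepsilon)\ge\exp\Big(-\frac{1+o(1)}{|\mathcal F|-\zeta_d\kappa^d}\sum_{k\le n}v_k\Big).$$

*Proof.* Let $X_1,X_2,\dots$ be the successive points added in step 2 of the algorithm, so that $X_k$ is processed with radius $r_k$. The sequence is almost surely infinite, since samples close to $s$ are always added. Given the past, $X_k$ is distributed as $x_{\rm new}$ conditioned on being added. At most $n$ of these points are added in $n$ iterations. It is therefore enough to find an event on which $\mathrm{cost}(t)>(1+\varepsilon)c^*$ after $X_n$ has been processed.

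Put $S=\mathcal B_\kappa(s)$. On the open ball of radius $\kappa_0$ about $s$, the function $g$ is 1-Lipschitz. So $\|x-s\|+g(x)$ is continuous there, and nondecreasing along rays from $s$. We can thus choose a point $a\notin S$ in that ball with
$$\|a-s\|+g(a)>(1+\varepsilon)c^*.\tag{6}$$
We will arrange that every edge leaving $S$ goes from $s$ to a point near $a$.

For $i\ge0$ let $\rho_i=0.9^i(\kappa_0-\kappa)/3$, and let $\Sigma_i$ be the sphere of radius $\kappa+\rho_i$ about $s$. Call $\Sigma_i$ *guarded* if each of its points is within $\rho_i/10$ of a vertex. In that case, a point $x$ with $h=\operatorname{dist}(x,S)\ge0.6\rho_i$ has a vertex within distance
$$|h-\rho_i|+\rho_i/10<h.\tag{7}$$
So no vertex of $S$ is nearest to $x$.

*Initial phase.* The set $\Omega=\operatorname{int}\mathcal F\setminus S$ is open and connected, and has volume $|\mathcal F|-\zeta_d\kappa^d$. Fix $\xi\in(0,1)$. Choose a compact connected set $\Gamma\subset\Omega$ that contains $a$, $t$ and $\Sigma_0$ and satisfies $|\Gamma|\ge(1-\xi)|\Omega|$.

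Choose $0<\mu\le\rho_0/20$ so small that $\mathcal B_{4\mu}(\Gamma)\subset\Omega$, and that all points of $\mathcal B_\mu(a)$ satisfy (6) and are at distance less than $\kappa_0$ from $s$. Since $\Gamma$ is compact and connected, it contains a sequence $p_0=a,p_1,\dots,p_\ell$ whose steps have length at most $\mu$ and which comes within $\mu$ of every point of $\Gamma$. Finally, choose $m$ with $r_m\le\mu$ and $v_m\le|\Gamma|/2$.

We require that
$$X_1,\dots,X_m\in\mathcal B_\mu(a),\qquad X_{m+i}\in\mathcal B_\mu(p_i)\quad(1\le i\le\ell).$$
A first sample in $\mathcal B_\mu(a)$ is added directly from $s$. Each later prescribed sample is within $3\mu$ of its predecessor and is added by Claim 1(a). The requirement therefore has positive probability, independent of $n$.

All these points are more than $3\mu$ from $S$, so only $X_1,\dots,X_m$ can be children of $s$. At the end of this phase $t$ is in the tree and $\Sigma_0$ is guarded. Moreover, every later sample in $\Gamma$ is added, so each later iteration adds a point with probability at least $|\Gamma|/|\mathcal F|$.

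*Later indices.* We impose conditions on the remaining $X_k$ by a deterministic schedule. Suppose that the schedule has guarded $\Sigma_0,\dots,\Sigma_i$ and has reached index $k$.

- If $r_k>0.8\rho_i$, call $k$ *free*. Require only that $X_k$ avoid the shell $\{x:0<\operatorname{dist}(x,S)\le r_k\}$.
- If $r_k\le0.8\rho_i$, use the next indices, starting with $k$, to guard $\Sigma_{i+1}$. Take a $(\rho_{i+1}/20)$-net of this sphere with $O((1+\kappa/\rho_{i+1})^{d-1})$ points. Require one new vertex, called a *guard*, within $\rho_{i+1}/20$ of each net point.

A guard is more than $0.85\rho_i$ from $S$. Thus in both cases a new vertex outside $S$ is farther than $\max\{r_k,0.6\rho_i\}$ from $S$. By (7) and Claim 1(c), its parent is not in $S$.

A new vertex inside $S$ cannot rewire a vertex outside $S$. Indeed, all outside vertices are more than $r_k$ from $S$, because the radius is nonincreasing, and $t$ is more than $\kappa$ from $S$.

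Consequently every edge leaving $S$ goes from $s$ to $\mathcal B_\mu(a)$. By (6), $\mathrm{cost}(t)>(1+\varepsilon)c^*$.

*Probability.* The shell at a free index has volume $v_k$, and its points are at distance less than $\eta$ from $s$. By Claim 1(c), $x_{\rm new}$ falls in it only if $x_{\rm rand}$ does. The condition at a free index therefore holds with conditional probability at least $1-v_k/|\Gamma|$.

A sample in the prescribed ball of a guard is within $\rho_0$ of a vertex by (7), and it is added by Claim 1(a). Every sphere $\Sigma_{i+1}$ begun by index $n$ has $\rho_{i+1}\ge r_n$. Also, $r_n\ge n^{-1/(d+1)}$ for large $n$. So each guard has conditional probability at least $n^{-O(1)}$, and there are $O(\log n+(\kappa/r_n)^{d-1})$ guards. Altogether,
$$-\log P_n(\varepsilon)\le O\big(\log^2n+(\kappa/r_n)^{d-1}\log n\big)-\sum_{m<k\le n}\log\Big(1-\frac{v_k}{|\Gamma|}\Big).$$

We have $\sum_{k\le n}v_k\ge\zeta_d\,nr_n^d\,(1+(\kappa/r_n)^{d-1})$, and $nr_n^d\ge n^{1/(d+1)}$ for large $n$. So the first term is $o(\sum_{k\le n} v_k)$. Since $v_k\to0$, the second term is $(1+o(1))\sum_{k\le n} v_k/|\Gamma|$. Letting $\xi\to0$ finishes the proof. ∎

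**Remark 1.** Consider the graph that retains every collision-free edge examined by RRT\*, as the RRG algorithm of [1] does. It contains the tree, so the upper bound of Theorem 1 applies to its shortest path. On the event constructed above with $\kappa=0$, all neighbors of $s$ in this graph lie in $\mathcal B_\mu(a)$, so the lower bound applies too. Under the hypotheses of Theorem 1(ii), keeping only a tree therefore loses nothing in the leading exponent.

### C. Proof of Corollary 1

Fix $\xi$. Apply Lemma 4 with $\nu=\varepsilon_n/8$ and $m=\lceil\sqrt n\rceil$ to a polygonal path of length at most $(1+\varepsilon_n/4)c^*$. By polynomial clearance, the path can be chosen with $M$ and $1/\delta$ bounded by powers of $\log n$. Furthermore,
$$K=O\big(\varepsilon_n^{-(d-1)/2}\big)=o(\log n).$$
Thus $Q$ and $J$ are also bounded by powers of $\log n$, while $r_m$ is polynomially small. Hence $3QT\le\min\{\delta,\varepsilon_nc^*/4\}$ for large $n$.

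For the radius (1) we have $\Lambda_n=\Theta((\log n)/r_n)$, so $N$ and $\Lambda_m$ are both $o(\Lambda_n)$. Letting $\xi\to0$ gives the upper bound. The lower bound follows from Theorem 1(ii), since $P_n(\varepsilon_n)\ge P_n(\varepsilon)$ for fixed $\varepsilon$ and large $n$. ∎

## V. Anchoring the endpoints

Theorem 1 shows that, on the exponential scale, failure is as likely as keeping a single connection ball empty. Anchoring removes this weakness, at the price of checking at most two more edges per iteration. The exponent then has the order of the volume of a layer of thickness $r_n$, multiplied by $n$.

**Theorem 2.** *Let $(\mathcal F,s,t)$ be robustly feasible, let the radius be admissible, and fix $\varepsilon>0$ and $0<\kappa\le\eta$. There is $b_1>0$ such that the $\kappa$-anchored algorithm satisfies*
$$P_n(\varepsilon)\le\exp(-b_1nr_n)$$
*for large $n$. Suppose also that $\mathcal F$ is regular, $(1+\varepsilon)c^*<c^\dagger$ and $\kappa<\min\{\kappa_0,\|s-t\|/2\}$. Then there is $b_2>0$ such that $P_n(\varepsilon)\ge\exp(-b_2\sum_{k\le n}r_k)$ for large $n$. Under these conditions the radius (1) gives*
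$$P_n(\varepsilon)=\exp\Big(-\Theta\big(n^{\frac d{d+1}}(\log n)^{\frac1{d+1}}\big)\Big).$$

*Proof.* The lower bound is Lemma 5, since $v_k=O(r_k)$.

For the upper bound assume $\varepsilon\le1$. Take a polygonal solution $\sigma$ with $M$ segments, clearance $\delta$ and length $L\le(1+\varepsilon/4)c^*$. Set
$$\varrho=r_n,\qquad\theta=\varepsilon/48,\qquad\mu=\min\{\kappa/2,\ \delta/4,\ \varepsilon c^*/16\},$$
and let $n$ be so large that $\varrho\le\mu$. Choose points $x_0=s,\dots,x_\ell=t$ in order along $\sigma$, with consecutive distances at most $\varrho/2$ and $\ell\le3L/\varrho$.

Fix a hyperplane $H$ through the origin that is parallel to no segment of $\sigma$. There is $\beta>0$ such that, for every $h\in H$, each segment is at distance at least $\beta\|h\|$ from its translate by $h$. Choose $\Theta(\varrho^{1-d})$ vectors in $H\cap\mathcal B_\mu(0)$ at mutual distances at least $\varrho/\beta$. Each chosen $h$ defines a lane, consisting of the balls
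$$\mathcal B_{\theta\varrho}(x_0+h),\ \dots,\ \mathcal B_{\theta\varrho}(x_\ell+h).$$
Balls of different lanes along the same segment are disjoint, so a point belongs to at most $M$ lanes.

The procedure starts at the first iteration and keeps a current ball in each lane, initially the first one. Its window is the union of the current balls, which has volume $\Omega(\varrho^{1-d}\varrho^d)=\Omega(\varrho)$. A hit advances one lane whose current ball contains it. The procedure stops when some lane is finished, so it receives $O(\varrho^{-d})$ hits.

The first hit of a lane is within $2\mu\le\kappa$ of $s$. It is added by Claim 1(a), and anchoring gives it cost at most $2\mu$. Consecutive hits of a lane are within $\varrho$ of each other, so Claim 1(b) applies to them. The last hit is within $2\mu$ of $t$, and the edge from it to $t$ is examined. When the procedure stops, therefore,
$$\mathrm{cost}(t)\le4\mu+L+2\theta\varrho\ell\le\frac{\varepsilon c^*}4+\Big(1+\frac\varepsilon8\Big)L\le(1+\varepsilon)c^*.$$

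Lemma 1 with $\xi=1/2$ now gives $P_n(\varepsilon)\le\exp(O(\varrho^{-d})-\Omega(n\varrho))$. Admissibility implies $\varrho^{-d}=o(n\varrho)$, which proves the upper bound. The last assertion follows because $\sum_{k\le n}r_k=\Theta(nr_n)$ for the radius (1). ∎

## VI. Conclusion

We have replaced the limit in the optimality theorem of [2] by an explicit exponential bound, valid for every admissible radius. For regular free spaces and tolerances with $(1+\varepsilon)c^*<c^\dagger$, its exponent is exact. Giving the two endpoints a fixed connection radius improves the order of that exponent.

We have not determined the exact exponent for larger tolerances, where a single bad edge may no longer cause failure, or the exact constant for the anchored algorithm. Nor do we know whether the range of tolerances in Corollary 1 is the largest possible. Our upper bounds never use the fact that rewiring a vertex also improves its descendants, and that effect may allow much smaller tolerances.
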